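# Ranking Forwards and Backwards

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice model can rank alternatives by repeatedly selecting the best or by repeatedly eliminating the worst. Luce showed that for multinomial logit models the two procedures agree only in the uniform case. We ask when they agree for the two richer choice models that Ragain and Ugander used for ranking, the context-dependent model (CDM) and the pairwise choice Markov chain (PCMC). We call a choice model *reversible* if the agreement survives the withdrawal of any one alternative. For $n\ge4$ alternatives and positive choice probabilities, we determine all reversible models in both families. The reversible CDMs form an $n$-parameter family that contains the Mallows model as well as intransitive models. Every reversible PCMC model belongs to the same family. Along the way we find all models that are both a CDM and a PCMC model, a family of dimension $3n-4$. We also show that for reversible CDMs, every label-invariant choice representation that compares each pair at most once has an explicit normalization constant depending on a single scalar.

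## 1 Introduction

Ragain and Ugander (2018) build ranking distributions by breaking a ranking into choices and multiplying the choice probabilities. They study three ways of doing so. Repeated selection ($RS$) fills a ranking from the top, repeated elimination ($RE$) fills it from the bottom, and the pairwise representation ($PW$) uses every comparison between two alternatives. The three generally give different distributions, so an analyst must commit to one, even though a completed ranking does not record how it was made. In this work we ask for which of their choice models this commitment is unnecessary.

**Reversible choice models.** Suppose an agent picks winners according to a choice model $p$. We call $p$ reversible if a single rule for picking losers produces the same ranking distribution, both on the full universe and after any one alternative is withdrawn. The only reversible multinomial logit (MNL) model is the uniform one. The CDM and PCMC families each extend MNL with roughly $n^2$ parameters, in very different ways. A CDM adds up pairwise utilities, while a PCMC model takes the stationary distribution of a Markov chain. We find that their reversible members nearly coincide.

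**Equicyclic models.** Consider a round robin in which $x$ beats $y$ with probability $(1+u_{xy})/2$, independently across pairs. Suppose that every three alternatives form a cycle with the same probability, $(1+\kappa)/4$. From a set $S$, choose the alternative that beats all the others, conditional on there being one. We call the resulting choice model *equicyclic*.

We show that the reversible CDMs are exactly the equicyclic models (Theorem 1), and we list them. We then show (Theorem 3) that a non-uniform PCMC model is reversible exactly when it is equicyclic with
$$u_{xy}=\eta\cot(\theta_x-\theta_y),\qquad u_{xy}=\frac1{\theta_x-\theta_y},\qquad\text{or}\qquad u_{xy}=\eta\coth(\theta_x-\theta_y).$$

**The overlap of CDM and PCMC.** The PCMC result rests on a classification of the models that belong to both families (Theorem 2). Besides the $(n-1)$-dimensional MNL family, the overlap contains a family of dimension $3n-4$, and nothing else.

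**Normalization.** Ragain and Ugander ask which choice representations are normalized for every choice model. Equicyclic models have a dual property. For a large class of representations, including $PW$, the normalization constant depends on the model only through $\kappa$ (Theorem 4). In particular, there are round robins with very unequal players whose unlabeled outcome has exactly the distribution produced by fair coins.

**Related work.** The conflict between ranking forwards and backwards under MNL goes back to Luce (1959), and Yellott (1980) studied it for generalized Thurstone models. Marley (1968) showed that, among unrestricted choice models, agreement on every subset leads to the pairwise ranking model of Babington Smith (1950). This is our starting point (Proposition 2). Critchlow et al. (1991) showed that the Mallows (1957) model is reversible. Fligner and Verducci (1986) gave a generalization of it with a closed-form normalization, whose parameters are attached to positions. Ours are attached to alternatives.

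The PCMC model is due to Ragain and Ugander (2016). The CDM is developed by Seshadri et al. (2019), following Batsell and Polking (1985), and its use for rankings by Seshadri et al. (2020). Sturmfels and Welker (2012) determine inclusions among several other ranking models. Valkanova (2024) relates the Luce model to choice chains that are reversible in time, which is a different notion from ours. We know of no earlier description of the reversible members of the CDM or PCMC families, or of their overlap.

Some of our algebra is classical. The normalization of generic equicyclic models is the Hall–Littlewood symmetrization identity (Macdonald, 1995, Chapter III). The degree argument in Theorem 4 is the standard one for divided symmetrization (Postnikov, 2009; Petrov, 2018). Products like those in Definition 3 occur in Kerov's (1993) transition measures. We prove all the identities that we use.

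## 2 Choice representations and reversibility

In this section we fix notation, define reversibility, and reduce it to a condition on adjacent swaps.

Throughout, $U$ is a universe of $n\ge4$ alternatives. A **choice model** $p$ gives a probability distribution $p(\cdot,S)$ on each nonempty $S\subseteq U$. We assume that all choice probabilities are positive. We write $S+x$ and $S-x$ for adding and removing an element.

A ranking of $X\subseteq U$ is a list $\sigma=(\sigma_1,\dots,\sigma_r)$ of its elements, best first. The three ranking distributions on $X$ are
$$P_{RS,p}(\sigma)=\prod_{k} p(\sigma_k,\{\sigma_k,\dots,\sigma_r\}),\qquad P_{RE,q}(\sigma)=\prod_{k} q(\sigma_k,\{\sigma_1,\dots,\sigma_k\}),$$
$$P_{PW,p}(\sigma)=\frac1{Z(X)}\prod_{k<l}p(\sigma_k,\{\sigma_k,\sigma_l\}).$$
Here $Z(X)$ is the normalization constant, which equals $1$ when $|X|\le2$.

### 2.1 Reversibility

On a single universe, every repeated selection distribution is also a repeated elimination distribution. This is the usual time reversal of a Markov chain.

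**Proposition 1.** *For every $p$ there is a $q$ with $P_{RS,p}=P_{RE,q}$ on $U$.*

**Proof.** Let $M(T)$ be the probability under $P_{RS,p}$ that the set $T$ occupies the last $|T|$ positions. For $x\in H$ and $T=U\setminus H$, let
$$q(x,H)=M(T+x)\,p(x,T+x)/M(T).$$
These sum to one over $x\in H$. Along a ranking the factors $M$ telescope, and $M(U)=M(\emptyset)=1$. ∎

Appendix B of Ragain and Ugander (2018) states that no family containing the MNL models is reversible on a fixed universe. By Proposition 1 the family of all positive choice models is a counterexample, and we do not rely on that statement.

The rule $q$ in the proof is tailored to $U$. We ask that it keep working when an alternative is unavailable.

**Definition 1.** A choice model $p$ is **reversible** if there is a choice model $q$ such that $P_{RS,p}=P_{RE,q}$ on $U$ and on $U-z$ for every $z\in U$.

We place no restriction on the form of $q$.

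### 2.2 Adjacent swaps

Take two rankings that differ only in the order of adjacent alternatives $x,y$, and let $T$ be the set ranked below both. Under repeated selection, the probability of the ranking with $x$ first divided by that of the other is
$$\rho_{xy}(T)=\frac{p(x,T+x+y)\,p(y,T+y)}{p(y,T+x+y)\,p(x,T+x)}.$$
The next result is essentially due to Marley (1968). We include a proof because Definition 1 assumes agreement on fewer sets.

**Proposition 2.** *The following are equivalent.*

1. *$p$ is reversible.*
2. *For all $x\ne y$, the ratio $\rho_{xy}(T)$ does not depend on $T$.*
3. *$P_{RS,p}=P_{PW,p}$ on every $X\subseteq U$.*
4. *On $U$, $P_{RS,p}=P_{PW,p'}$ for some $p'$.*

*In this case one $q$ works on every $X\subseteq U$, and*
$$p(x,S)=\frac{Z(S-x)}{Z(S)}\prod_{y\in S-x}p(x,\{x,y\}).\tag{1}$$

**Proof.** Under repeated elimination, the swap ratio is a function $\rho'_{xy}(H)$ of the set $H$ ranked above $x$ and $y$. Assume statement 1. Take $z\notin T+x+y$ and let $H=U\setminus(T+x+y+z)$. Agreement on $U$ gives $\rho_{xy}(T+z)=\rho'_{xy}(H)$, and agreement on $U-z$ gives $\rho_{xy}(T)=\rho'_{xy}(H)$. This proves statement 2.

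Under statement 2, every swap ratio equals $\rho_{xy}(\emptyset)=p(x,\{x,y\})/p(y,\{x,y\})$, which is the swap ratio of $P_{PW,p}$. Adjacent swaps connect all rankings of $X$, so statement 3 follows. Statement 3 implies statement 4. Statement 4 implies statement 2, because the swap ratios of $P_{PW,p'}$ do not depend on $T$.

Finally assume statement 3. The distribution of the first entry of a ranking of $S$ gives (1). The distribution of the last entry defines
$$q(y,S)=\frac{Z(S-y)}{Z(S)}\prod_{x\in S-y}p(x,\{x,y\}).$$
The product defining $P_{RE,q}$ telescopes to $P_{PW,p}$ on every $X$, which gives statement 1. ∎

By (1), a reversible model is determined by its choices from pairs. In general, however, its probabilities involve the sums $Z(S)$, which have $|S|!$ terms.

## 3 Reversibility for the CDM choice model

A **CDM** has weights $w_{xy}>0$ for $x\neq y$, and
$$p(x,S)=\frac{\Phi_x(S)}{W(S)},\qquad \Phi_x(S)=\prod_{y\in S-x}w_{xy},\qquad W(S)=\sum_{x\in S}\Phi_x(S).$$
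This form covers CDMs of every rank. A self-interaction factor $w_{xx}$ can be absorbed by replacing $w_{xy}$ with $w_{xy}/w_{yy}$. The MNL model with scores $\gamma$ is the case $w_{xy}=1/\gamma_y$.

### 3.1 Equicyclic models

For any choice model, write
$$a_{xy}=1+u_{xy}=2p(x,\{x,y\}),\qquad \kappa(x,y,z)=u_{xy}u_{yz}+u_{yz}u_{zx}+u_{zx}u_{xy}.$$
Then $u_{yx}=-u_{xy}$ and $|u_{xy}|<1$, and $\kappa(x,y,z)$ is symmetric in its arguments. Independent comparisons among $x,y,z$ form a cycle with probability $(1+\kappa(x,y,z))/4$. Expanding the products also gives
$$a_{xy}a_{xz}+a_{yx}a_{yz}+a_{zx}a_{zy}=3-\kappa(x,y,z).\tag{2}$$

**Definition 2.** A choice model is **equicyclic** with parameter $\kappa$ if $\kappa(x,y,z)=\kappa$ for all distinct $x,y,z$, and $p(x,S)\propto\prod_{y\in S-x}a_{xy}$ for every $S$.

Define $N_0=0$, $N_1=1$ and $N_{k+1}=2N_k-(1+\kappa)N_{k-1}$. If $\kappa=0$, then $N_k=k$. Otherwise, with $\delta^2=-\kappa$,
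$$N_k=\frac{(1+\delta)^k-(1-\delta)^k}{2\delta}.$$

**Lemma 1.** *For an equicyclic model with weights $w=a$, we have $W(S)=N_{|S|}$ for every nonempty $S$.*

**Proof.** Let $\tau=1+\kappa$. Since $a_{xy}+a_{yx}=2$ for every pair, (2) can be rewritten as
$$a_{xy}a_{xz}=a_{xy}a_{yz}+a_{xz}a_{zy}-\tau.\tag{3}$$
We show by induction on $k=|S|$ that $W(S)=N_k$ and that, for $x\notin S$,
$$\Phi_x(S+x)=\sum_{y\in S}a_{xy}\Phi_y(S)-\tau N_{k-1}.\tag{4}$$
Both claims hold for $k=1$. Assuming them for $k$,
$$W(S+x)=\Phi_x(S+x)+\sum_{y\in S}a_{yx}\Phi_y(S)=2N_k-\tau N_{k-1}=N_{k+1}.$$
For $z\notin S+x$, multiply (4) by $a_{xz}$ and apply (3) to obtain
$$\Phi_x(S+z+x)=\sum_{y\in S}a_{xy}\Phi_y(S+z)+a_{xz}\Big[\sum_{y\in S}a_{zy}\Phi_y(S)-\tau N_{k-1}\Big]-\tau N_k.$$
By (4) the bracket equals $\Phi_z(S+z)$. This gives (4) for $S+z$. ∎

**Theorem 1.** *A choice model is a reversible CDM if and only if it is equicyclic. In that case*
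$$p(x,S)=\frac{\prod_{y\in S-x}a_{xy}}{N_{|S|}},\qquad q(x,S)=\frac{\prod_{y\in S-x}a_{yx}}{N_{|S|}},$$
*and on every set of $r$ alternatives*
$$P_{RS,p}(\sigma)=P_{RE,q}(\sigma)=P_{PW,p}(\sigma)=\frac{\prod_{k<l}a_{\sigma_k\sigma_l}}{N_1N_2\cdots N_r}.\tag{5}$$

**Proof.** For a CDM the swap ratio is
$$\rho_{xy}(T)=\frac{w_{xy}}{w_{yx}}\cdot\frac{W(T+x)}{W(T+y)},$$
and $W=1$ on singletons. By Proposition 2, the model is reversible exactly when $W(T+x)=W(T+y)$ for all $T$ and all $x,y\notin T$. Equivalently, $W(S)$ depends only on $|S|$.

Suppose this holds. Multiplying all weights by a constant does not change $p$, so we may assume $W=2$ on pairs. Then $w=a$. Since $W$ is constant on triples, (2) shows that $p$ is equicyclic. The converse is Lemma 1.

Replacing $u$ by $-u$ preserves $\kappa$, so Lemma 1 also shows that $q$ is a choice model. Multiplying the choice probabilities along a ranking gives (5). ∎

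The elimination rule is thus an equicyclic model too, although we did not require this. For an MNL model, $W(\{x,y\})=1/\gamma_x+1/\gamma_y$ is constant only when all scores are equal, in agreement with Luce's result.

### 3.2 The three types of equicyclic model

**Proposition 3.** *A real antisymmetric matrix $u$ has $\kappa(x,y,z)=\kappa$ for all distinct $x,y,z$ if and only if one of the following holds, with $\eta>0$.*

**(a)** *$\kappa=\eta^2$ and $u_{xy}=\eta\cot(\theta_x-\theta_y)$, for angles $\theta_x$ that are distinct modulo $\pi$.*

**(b)** *$\kappa=0$ and $U$ is partitioned into blocks. Within a block, $u_{xy}=1/(\xi_x-\xi_y)$ for distinct reals $\xi_x$. Between blocks, $u_{xy}=0$.*

**(c)** *$\kappa=-\eta^2$ and $U$ is partitioned into an ordered list of blocks. Within a block, $u_{xy}=\eta(\xi_x+\xi_y)/(\xi_x-\xi_y)$ for distinct nonzero reals $\xi_x$. If the block of $x$ precedes that of $y$, then $u_{xy}=\eta$.*

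The proof is in Appendix A.2. The equicyclic models correspond to the matrices in this list with all $|u_{xy}|<1$. Type (a) has $n$ free parameters, namely $\eta$ and the angles up to rotation. The same is true of type (c) with one block.

Type (c) with singleton blocks is the Mallows model, in which each inversion multiplies the probability by $(1-\eta)/(1+\eta)$. Type (a) includes intransitive models. Equally spaced angles are admissible whenever $\eta<\tan(\pi/n)$. Each alternative is then favored over its predecessor on the circle, and by symmetry there are at least $n$ most likely rankings.

For an example of type (b), take $U=\{1,2,3,4\}$ and $\xi_x=2x$. Then $p(\cdot,U)=(5,9,15,35)/64$. Selection and elimination give the ranking $(4,1,3,2)$ the respective probabilities
$$\frac{35}{64}\cdot\frac18\cdot\frac34\qquad\text{and}\qquad\frac{15}{64}\cdot\frac38\cdot\frac7{12},$$
and both equal $105/2048$.

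## 4 Reversibility for the PCMC choice model

A **PCMC** model has a transition rate $\lambda_{xy}$ from $x$ to $y$ for each $x\ne y$. The distribution $p(\cdot,S)$ is the stationary distribution of the chain restricted to $S$:
$$\sum_{y\in S-x}\big[p(x,S)\lambda_{xy}-p(y,S)\lambda_{yx}\big]=0\qquad\text{for all }x\in S.\tag{6}$$
Since choice probabilities from pairs are positive, all the rates are positive.

### 4.1 Models that are both CDM and PCMC

**Definition 3.** A **Cauchy model** is a CDM whose positive weights can be written as
$$w_{xy}=b_y+\frac{\nu_y}{\xi_x-\xi_y},\tag{7}$$
with distinct reals $\xi_y$, reals $b_y$, and $\nu_y>0$.

**Theorem 2.** *A choice model is both a CDM and a PCMC model if and only if it is an MNL model or a Cauchy model. The Cauchy models form a family of dimension $3n-4$, and they are generated by the rates*
$$\lambda_{xy}=\frac{\nu_x\nu_y}{(\xi_x-\xi_y)^2\,w_{xy}}.\tag{8}$$

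The proof and its two lemmas are in Appendix A.1. The "only if" direction uses only choices from pairs and triples, which lets us apply it to reversible models.

### 4.2 Reversible PCMC models

**Theorem 3.** *A choice model is a reversible PCMC model if and only if it is uniform, or it is equicyclic with*
$$u_{xy}=f(\theta_x-\theta_y),\qquad f(t)=\eta\cot t,\quad f(t)=1/t,\quad\text{or}\quad f(t)=\eta\coth t,$$
*for some reals $\theta_x$ and $\eta>0$. In the non-uniform cases the rates may be taken to be $\lambda_{xy}=(u_{xy}^2+\kappa)/(1+u_{xy})$.*

**Proof.** Let $p$ be a reversible PCMC model. Since $Z=1$ on sets of size at most two, (1) shows that $p$ agrees on pairs and triples with the CDM whose weights are $a_{xy}$. By Lemma A.1, either $a_{xy}=b_y$ depends only on $y$, or $a$ has the form (7).

In the first case $b_x+b_y=2$ for all pairs. Hence $a_{xy}=1$ throughout, and $p$ is uniform by (1).

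In the second case, for distinct $x,y,z$,
$$a_{zx}-a_{yx}=\frac{\nu_x(\xi_y-\xi_z)}{(\xi_z-\xi_x)(\xi_y-\xi_x)},\qquad a_{xy}-a_{zy}=\frac{\nu_y(\xi_z-\xi_x)}{(\xi_x-\xi_y)(\xi_z-\xi_y)}.$$
The left sides equal $u_{xy}+u_{zx}$ and $u_{xy}+u_{yz}$. Multiplying the two equations gives
$$u_{xy}^2+\kappa(x,y,z)=\frac{\nu_x\nu_y}{(\xi_x-\xi_y)^2}>0.\tag{9}$$
So $\kappa(x,y,z)$ does not depend on $z$, and by symmetry it is a constant $\kappa$. The equicyclic model with these pair probabilities is reversible by Theorem 1. It equals $p$, because a reversible model is determined by its pair probabilities.

We now apply Proposition 3. Alternatives in different blocks have $u_{xy}^2+\kappa=0$, so (9) forces a single block. In type (c),
$$u_{xy}^2+\kappa=\frac{4\eta^2\xi_x\xi_y}{(\xi_x-\xi_y)^2},$$
where $\xi$ now denotes the parameters of Proposition 3. These must therefore share a sign, and we may write them as $e^{2\theta_x}$. This leaves the three stated forms of $f$.

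Conversely, the uniform model is a reversible PCMC model. The three other forms are reversible by Theorem 1. They are also Cauchy models, with the following parameters for $w=a$:

| $f(t)$ | $\xi_y$ | $b_y$ | $\nu_y$ |
|---|---|---|---|
| $\eta\cot t$ | $\tan\theta_y$ | $1+\eta\xi_y$ | $\eta(1+\xi_y^2)$ |
| $1/t$ | $\theta_y$ | $1$ | $1$ |
| $\eta\coth t$ | $e^{2\theta_y}$ | $1+\eta$ | $2\eta\xi_y$ |

In the first row we rotate the angles so that every tangent is finite. By Theorem 2 these are PCMC models, and (8) and (9) give the rates. ∎

A non-uniform Mallows model is therefore a CDM but not a PCMC model. It is a limit of PCMC models, obtained by moving the $\theta_x$ apart in the $\coth$ case.

The theorems also determine three intersections of ranking models on a single universe.

**Corollary 1.** *On $U$:*

- *the distributions in both $RS_{CDM}$ and the $PW$ family are those of the form (5);*
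- *the distributions in both $RS_{PCMC}$ and the $PW$ family are those arising from the models of Theorem 3;*
- *the distributions in both $RS_{CDM}$ and $RS_{PCMC}$ are those arising from MNL and Cauchy models.*

**Proof.** The first two claims follow from statement 4 of Proposition 2 together with Theorems 1 and 3. For the third, $P_{RS,p}$ determines $p$, since $p(x,S)$ is the probability that $x$ comes next given that $S$ remains. Now apply Theorem 2. ∎

## 5 Normalization for other choice representations

We now turn to general choice representations. A label-invariant representation $c$ is specified by a set $C$ of pairs $(k,K)$ of positions, with $k\in K\subseteq[n]$ and $|K|\ge2$. Each pair records that $\sigma_k$ is chosen from $\{\sigma_l\}_{l\in K}$. The normalization constant is
$$Z(c,p)=\sum_\sigma\prod_{(k,K)\in C}p(\sigma_k,\{\sigma_l\}_{l\in K}).$$
Let $E$ list the ordered pairs $(k,l)$ with $(k,K)\in C$ and $l\in K-k$, with multiplicity.

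**Definition 4.** The representation $c$ is **simple** if no two positions appear together more than once in $E$, in either order.

The representations $RS$, $RE$ and $PW$ are simple. So are the top-$k$ versions of $RS$ and $RE$, and every breaking of a ranking into distinct pairs of positions.

**Theorem 4.** *Let $p$ be equicyclic with parameter $\kappa$, let $\delta^2=-\kappa$, and let $c$ be simple. Then*
$$Z(c,p)=\frac{\sum_{\pi\in S_n}(1+\delta)^{|E|-d(\pi)}(1-\delta)^{d(\pi)}}{\prod_{(k,K)\in C}N_{|K|}},$$
*where $d(\pi)$ counts the pairs $(k,l)\in E$ with $\pi_k>\pi_l$. In particular, $Z(c,p)$ depends on $p$ only through $\kappa$. For $\kappa=0$ it equals $n!/\prod_{(k,K)\in C}|K|$, its value for the uniform model.*

**Proof.** By Theorem 1, $Z(c,p)=G(u)/\prod N_{|K|}$, where
$$G(u)=\sum_\sigma\prod_{(k,l)\in E}(1+u_{\sigma_k\sigma_l}).$$
Identify $U$ with $[n]$. First suppose that $u$ is of type (a), or of type (b) or (c) with one block. Then for distinct complex numbers $\zeta_x$,
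$$u_{xy}=\delta\,\frac{\zeta_x+\zeta_y}{\zeta_x-\zeta_y}\quad(\kappa\ne0),\qquad u_{xy}=\frac1{\zeta_x-\zeta_y}\quad(\kappa=0).$$
For type (a) we take $\delta=i\eta$ and $\zeta_x=e^{2i\theta_x}$. The sign of $\delta$ does not affect the claimed formula, as one sees by replacing each $\pi_k$ with $n+1-\pi_k$.

Regard $G$ as a symmetric rational function of the $\zeta_x$, and let $V=\prod_{x<y}(\zeta_x-\zeta_y)$. Because $c$ is simple, each term of $VG$ has one factor for each pair $\{x,y\}$, and that factor is a polynomial of degree at most one in each of $\zeta_x,\zeta_y$. Hence $VG$ is an alternating polynomial of degree at most $n-1$ in each variable. It is therefore a constant multiple of $V$, and $G$ is constant.

To evaluate the constant, take $\zeta_x=L^{-x}$ if $\kappa\neq0$ and $\zeta_x=Lx$ if $\kappa=0$, and let $L\to\infty$. Then $u_{xy}\to\delta$ for $x<y$, which gives the stated numerator.

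A matrix with several blocks is a limit of one-block matrices with the same $\kappa$. In type (b), add $jL$ to the parameters of the $j$th block. In type (c), multiply them by $L^{-j}$. Since $G$ is a polynomial in $u$, the formula passes to the limit. ∎

For fixed $\kappa$, maximizing the ranking likelihood under any simple representation is thus the same as maximizing the likelihood of its choices. For the pairwise representation, (5) gives $Z(PW,p)=2^{-\binom n2}N_1\cdots N_n$.

**Corollary 2.** *Play a round robin with independent outcomes and equicyclic pair probabilities. The distribution of the resulting tournament up to isomorphism depends only on $\kappa$. In particular, suppose $x$ beats $y$ with probability*
$$\frac12+\frac1{2(\xi_x-\xi_y)},$$
*where all $|\xi_x-\xi_y|>1$. Then this distribution is the same as when every game is decided by a fair coin.*

**Proof.** A tournament $\Gamma$ on $[n]$ defines a simple representation $c$ with one choice for each arc. The outcome is isomorphic to $\Gamma$ with probability $Z(c,p)/|\mathrm{Aut}(\Gamma)|$. ∎

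Among representations that always choose the highest-ranked member of a set, simplicity is also necessary.

**Proposition 4.** *Suppose $k=\min K$ for all $(k,K)\in C$. If $c$ is not simple, then $Z(c,p)$ is not constant on the equicyclic models with $\kappa=0$.*

**Proof.** Take $u_{xy}=-u_{yx}=s\in[0,1)$ for one pair, and $u=0$ elsewhere. This matrix has $\kappa=0$. If $(k,l)$ occurs $e_{kl}$ times in $E$, then
$$G(u)=(n-2)!\sum_{k<l}\big[(1+s)^{e_{kl}}+(1-s)^{e_{kl}}\big].$$
This is strictly increasing in $s$ when some $e_{kl}\ge2$. ∎

## 6 Conclusions

We have determined which CDM and PCMC models rank the same way forwards and backwards. For MNL only the uniform model does so, but both richer families contain reversible models with $n$ free parameters. These are all equicyclic. They have closed-form probabilities under selection, elimination and pairwise comparison alike, and they have the Mallows model as a limit. We have also determined the full overlap of the two families.

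Our results assume positive choice probabilities, and we have not tested equicyclic models on data. Corollary 1 also leaves one intersection open, that of $RS_{CDM}$ and $RE_{CDM}$ on a single universe with no alternative withdrawn. It contains the equicyclic distributions, and we do not know whether it contains anything else for large $n$.

## Appendix A Additional proofs

### A.1 Proof of Theorem 2

**Theorem (Restatement of Theorem 2).** *A choice model is both a CDM and a PCMC model if and only if it is an MNL model or a Cauchy model. The Cauchy models form a family of dimension $3n-4$, and they are generated by the rates (8).*

The proof has two steps. Lemma A.1 shows that balance on pairs and triples already forces the form of the weights. Lemma A.2 shows that weights of this form balance on every set.

Both lemmas use the following form of the balance equations. Given weights $w$ and rates $\lambda$, put $m_{xy}=w_{xy}\lambda_{xy}>0$. The CDM probabilities satisfy (6) on pairs exactly when $m$ is symmetric. In that case they satisfy (6) on $S$ exactly when, for each $x\in S$,
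$$\sum_{y\in S-x}m_{xy}\Big[\prod_{z\in S-x-y}w_{xz}-\prod_{z\in S-x-y}w_{yz}\Big]=0.\tag{10}$$

**Lemma A.1.** *Suppose a PCMC model agrees on all pairs and triples with the CDM whose weights are $w$. Then either $w_{xy}$ depends only on $y$, or $w$ has the form (7).*

**Proof.** For distinct $x,y,z$, let
$$F(x,y,z)=m_{xy}(w_{xz}-w_{yz}).$$
This changes sign when $x$ and $y$ are exchanged. Equation (10) for $S=\{x,y,z\}$ says that it also changes sign when $y$ and $z$ are exchanged. Hence $F$ is invariant under cyclic permutations of its arguments.

Fix $o\in U$. For distinct $x,y\in U-o$, define
$$s_x=w_{xo},\qquad \mu_x=m_{xo},\qquad h_{xy}=\frac{m_{xy}(s_x-s_y)}{\mu_x\mu_y}.$$
Then $h$ is antisymmetric, and $h_{xy}=0$ exactly when $s_x=s_y$. The identity $F(x,o,y)=-F(x,y,o)$ becomes
$$w_{xy}=w_{oy}-\mu_yh_{xy}.\tag{11}$$
For distinct $x,y,z\in U-o$ we therefore have $F(x,y,z)=m_{xy}\mu_z(h_{yz}+h_{zx})$, and so
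$$(s_x-s_y)F(x,y,z)=\mu_x\mu_y\mu_z\,h_{xy}(h_{yz}+h_{zx}).\tag{12}$$
Sum (12) over the three cyclic permutations of $x,y,z$. The left sides cancel, leaving
$$h_{xy}h_{yz}+h_{yz}h_{zx}+h_{zx}h_{xy}=0.\tag{13}$$
Substituting (13) into (12) gives
$$(s_x-s_y)F(x,y,z)=-\mu_x\mu_y\mu_z\,h_{yz}h_{zx}.\tag{14}$$

Suppose first that $s_x=s_y$ for some $x\ne y$. For every other $z\in U-o$, (13) gives $h_{yz}h_{zx}=0$, so $s_z=s_x$. Thus $s$ is constant and $h=0$. By (11), and because $w_{xo}=s_x$, every weight $w_{xy}$ depends only on $y$.

Otherwise the $s_x$ are distinct and every $h_{xy}$ is nonzero. Then (14) shows that $F(x,y,z)\neq0$ and that
$$h_{xy}(s_x-s_y)=-\frac{\mu_x\mu_y\mu_z\,h_{xy}h_{yz}h_{zx}}{F(x,y,z)}.$$
The right side is invariant under cyclic permutations. So $h_{xy}(s_x-s_y)$ has the same value on any two pairs in $U-o$ that share an element, and it is therefore a constant $D$. By the definition of $h$, we have $D>0$. With $d_y=D\mu_y>0$, equation (11) reads
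$$w_{xy}=w_{oy}-\frac{d_y}{w_{xo}-w_{yo}}\qquad(x,y\in U-o).\tag{15}$$

Finally, put $\xi_o=0$, $b_o=0$ and $\nu_o=1$. For $y\ne o$, put
$$\xi_y=1/s_y,\qquad b_y=w_{oy}+d_y\xi_y,\qquad \nu_y=d_y\xi_y^2.$$
Since
$$-\frac1{s_x-s_y}=\xi_y+\frac{\xi_y^2}{\xi_x-\xi_y},$$
equation (7) holds for $x,y\neq o$. It holds for $x=o$ and for $y=o$ by direct substitution. ∎

**Lemma A.2.** *Every Cauchy model is the PCMC model with rates (8).*

**Proof.** These rates give $m_{xy}=\nu_x\nu_y/(\xi_x-\xi_y)^2$, which is symmetric. Fix $x\in S$ and consider
$$R(t)=\prod_{y\in S-x}\Big(b_y+\frac{\nu_y}{t-\xi_y}\Big).$$
This function is bounded at infinity and has at most simple poles. Its partial fraction expansion is
$$R(t)=\prod_{y\in S-x}b_y+\sum_{y\in S-x}\frac{\nu_y}{t-\xi_y}\prod_{z\in S-x-y}w_{yz}.$$
Differentiating both expressions at $t=\xi_x$ gives
$$\sum_{y\in S-x}\frac{\nu_y}{(\xi_x-\xi_y)^2}\prod_{z\in S-x-y}w_{xz}=\sum_{y\in S-x}\frac{\nu_y}{(\xi_x-\xi_y)^2}\prod_{z\in S-x-y}w_{yz}.$$
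Multiplying by $\nu_x$ yields (10). The stationary distribution is unique because all rates are positive. ∎

**Proof of Theorem 2.** A CDM with $w_{xy}=1/\gamma_y$ is the MNL model with scores $\gamma$, and it is the PCMC model with rates $\lambda_{xy}=\gamma_y$. The classification now follows from the two lemmas.

For the dimension, the two proofs show that Cauchy weights are exactly the positive weights of the form (15), with the $w_{xo}$ distinct and all $d_y>0$. The $3(n-1)$ numbers $w_{xo},w_{oy},d_y$ determine $w$ and are determined by it. They range over an open set, which is nonempty because the $d_y$ can be taken small.

The choice model determines $w$ up to one common factor. Indeed, pairs give the ratios $w_{xy}/w_{yx}$, and triples then give the ratios $w_{xz}/w_{yz}$. The dimension is therefore $3(n-1)-1=3n-4$. ∎

### A.2 Proof of Proposition 3

For a triple $x,y,z$, write $(\alpha,\beta,\gamma)=(u_{xy},u_{yz},u_{zx})$. We must solve $\alpha\beta+\beta\gamma+\gamma\alpha=\kappa$ on all triples.

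Suppose $\kappa=0$. If two of $\alpha,\beta,\gamma$ are nonzero, then so is the third. Hence "$x=y$ or $u_{xy}\ne0$" is an equivalence relation, and we take its classes as blocks. Within a block the equation says $1/\alpha+1/\beta+1/\gamma=0$, which holds on all triples exactly when $1/u_{xy}=\xi_x-\xi_y$ for some distinct reals $\xi_x$. A triple that meets several blocks has at most one nonzero entry, so it satisfies the equation automatically. This gives (b).

Now suppose $\kappa\ne0$, and let $\delta^2=-\kappa$. The equation is equivalent to
$$(\alpha+\delta)(\beta+\delta)(\gamma+\delta)=(\alpha-\delta)(\beta-\delta)(\gamma-\delta).\tag{16}$$
Consider a set of alternatives on which no entry of $u$ equals $\pm\delta$, and put $g_{xy}=(u_{xy}+\delta)/(u_{xy}-\delta)$. Then $g_{yx}=1/g_{xy}$ and $g_{xy}\neq1$, and (16) says $g_{xy}g_{yz}g_{zx}=1$. This holds on all triples in the set exactly when $g_{xy}=\zeta_x/\zeta_y$ for distinct nonzero $\zeta_x$, that is, when
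$$u_{xy}=\delta\,\frac{\zeta_x+\zeta_y}{\zeta_x-\zeta_y}.$$

If $\kappa=\eta^2$, take $\delta=i\eta$. No real entry equals $\pm\delta$, and $|g_{xy}|=1$. We may therefore write $\zeta_x=e^{2i\theta_x}$, which gives (a).

If $\kappa=-\eta^2$, take $\delta=\eta$, and write $x\succ y$ when $u_{xy}=\eta$. This relation is asymmetric. If $x\succ y$, the right side of (16) vanishes for every other $z$. So $\beta=-\eta$ or $\gamma=-\eta$, which means $z\succ y$ or $x\succ z$. Thus $\succ$ is a strict weak order, and it divides $U$ into an ordered list of blocks.

Within a block no entry equals $\pm\eta$, so the argument above applies with real $\zeta_x$. A triple that meets several blocks has both $\eta$ and $-\eta$ among $\alpha,\beta,\gamma$, so both sides of (16) vanish. This gives (c). ∎
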